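# A Short Regret Analysis for Stochastic Matching Bandits with Rare Optimization Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Kim and Oh (2026) for stochastic matching bandits. In this problem, $N$ agents with features of rank $r$ are divided among $K$ arms, each arm chooses by a multinomial logit (MNL) model, and the assignment may be re-optimized only $M$ times in $T$ rounds. The existing analysis handles the nonlinearity through imported consistency results, Hessian perturbation bounds, self-concordance and second-order expansions. We use instead one exact identity, which writes the change of an MNL mean as a sum over pairs of alternatives. It proves the regret bound of the algorithm B-SMB for every batch budget. With $\Theta(\log\log T)$ batches this bound is $\widetilde{\mathcal O}(\kappa^{-1}K^{3/2}\sqrt{rT})$, where $\kappa$ measures nonlinearity. The same argument gives the $\kappa$-free bound $\widetilde{\mathcal O}(rK^{3/2}\sqrt T)$. The algorithm published for this second bound needs a correction, which we supply.

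## 1 Introduction

A platform that sends several ride requests to a driver does not control which request is accepted. It has to learn the drivers' preferences from their choices, and each revision of its assignment is a hard combinatorial problem. Kim and Oh (2026) model this as a *stochastic matching bandit*. They show that $\Theta(\log\log T)$ revisions suffice for $\widetilde{\mathcal O}(\sqrt T)$ regret.

Their algorithms are based on phased elimination, which has a short analysis when rewards are linear. Most of their work goes into the choice model. The proof of their main result (Theorem 5.2 there) has nine lemmas. It imports a score bound from Li et al. (2017), a consistency result from Kveton et al. (2020) and a Hessian perturbation bound from Oh and Iyengar (2021).

Their $\kappa$-free result (Theorem 6.3 there) has a separate, longer proof. That proof uses self-concordance results from Perivier and Goyal (2022) and Lee and Oh (2024), expands the reward to second order, and tracks the drift of the Hessian between epochs. This suggests a question:

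*Is there one elementary property of the MNL model from which both bounds follow?*

We show that there is. The log-odds of any two alternatives are linear in the parameter. Summing over pairs therefore linearizes both the likelihood gradient and the reward, with no remainder.

**Summary of Our Contributions.**

- We prove the main theorem of Kim and Oh for their algorithm B-SMB, with the same rate and the same condition on the horizon (Theorem 5.2). The proof consists of the pairwise identity, one estimation lemma and one elimination lemma. It invokes no result about likelihood estimators or bandits.
- We derive the $\kappa$-free rate from the same three lemmas in a few more lines (Theorem 6.1). The algorithm is a simplification of their B-SMB$^+$, and the bound holds at every horizon.
- We show that B-SMB$^+$ as printed does not attain this rate, and prove the rate for a corrected version that keeps its form of bonus and its three designs (Theorem 6.2).

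## 2 Related Work

**Stochastic Matching Bandits.** The model, both target rates, and elimination through optimistic representative assignments are due to Kim and Oh (2026). They credit Chen et al. (2024) for the argument that the optimum is never eliminated, which we also use. We know of no other proof of their theorems.

**Confidence Bounds for Logit Models.** Li et al. (2017) obtained fixed-design bounds by splitting the estimation error into a linear term and a remainder. Jun et al. (2021) sharpened this for binary outcomes, using secant slopes, Bernstein's inequality and a covering argument. MNL versions appear in Oh and Iyengar (2021), Han et al. (2025), Zhang et al. (2026) and Lee and Oh (2026).

Lemma A.1 is a bound of this known kind, and its outline is that of Li et al. and Jun et al. Quoting one of the MNL versions would only move the work elsewhere. The pairwise identity makes it short enough to prove in full.

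**Pairwise Representations.** Writing a choice model's Hessian as a sum over pairs, and bounding the weights when parameters are bounded, is standard in ranking (Hajek et al., 2014; Vojnovic and Yun, 2017). The weights in our identity are logarithmic means, which Maas (2011) uses in the same way as a discrete chain rule. Our contribution is to use this finite-difference form in place of the derivative estimates in the regret analysis.

**Batch Learning in Bandits.** The epoch schedule goes back to Perchet et al. (2016) and Gao et al. (2019). Elimination with the optimal designs of Kiefer and Wolfowitz (1960) is presented by Lattimore and Szepesvári (2020). Designs over assortments with a trace criterion are used by Kim and Oh (2026) and Lee and Oh (2026).

## 3 Problem Statement

Agent $n\in[N]$ has a known feature $z_n\in\mathbb R^r$, and arm $k\in[K]$ has an unknown parameter $\theta_k^*\in\mathbb R^r$. The features span $\mathbb R^r$. Kim and Oh reach this form by projecting onto the span of the features, which preserves all utilities and does not increase norms.

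**Assumption 3.1.** All $z_n$ and all $\theta_k^*$ lie in the Euclidean unit ball.

An *assortment* is a set $J\subseteq[N]$ with $|J|\le L$. We add an outside option $0$ with $z_0=0$ and write $\bar J=J\cup\{0\}$. When offered $J$, arm $k$ draws $i\in\bar J$, independently of the past, with probability $p(i|J,\theta_k^*)$, where
$$
p(i|J,\theta)=\frac{\exp(z_i^\top\theta)}{\sum_{j\in\bar J}\exp(z_j^\top\theta)}.
$$
The choice earns a known reward $w_{i,k}\in[0,1]$, with $w_{0,k}=0$. Its mean is $R_k(J)=\sum_{i\in\bar J}w_{i,k}\,p(i|J,\theta_k^*)$.

An *assignment* $S=(S_1,\dots,S_K)$ consists of disjoint assortments. Let $\mathcal M$ be the set of assignments, let $R(S)=\sum_kR_k(S_k)\in[0,K]$, and let $S^*$ maximize $R$. A learner that offers $S_t=(S_{1,t},\dots,S_{K,t})$ in round $t$ has regret
$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\bigl(R(S^*)-R(S_t)\bigr).
$$
The nonlinearity parameter is
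$$
\kappa=\inf\{p(n|J,\theta)\,p(0|J,\theta):\ \|\theta\|_2\le1,\ n\in J,\ |J|\le L\}.
$$

We take $T\ge3$ and write $L'=\min\{L,N\}$, $\lambda_{\min}=\lambda_{\min}(\sum_nz_nz_n^\top)$ and $\|u\|_A^2=u^\top Au$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(TKNL)$. Throughout, $C_0=6e^4$.

## 4 Nonlinearity in Stochastic Matching Bandits: A Pairwise Identity

Fix an assortment $J$. Write $p_i=p(i|J,\theta)$ and $z_{ij}=z_i-z_j$, and let $\sum_{i<j}$ run over pairs in $\bar J$. The covariance of the chosen feature is
$$
\Sigma_\theta(J)=\sum_{i<j}p_ip_j\,z_{ij}z_{ij}^\top. \tag{1}
$$
For $\|\theta\|_2\le1$, keeping only the pairs $\{0,n\}$ gives
$$
\Sigma_\theta(J)\succeq\kappa\sum_{n\in J}z_nz_n^\top. \tag{2}
$$
A finite change of the parameter has a representation of the same form as (1).

**Lemma 4.1 (Pairwise Identity).** *Let $\theta,\Delta\in\mathbb R^r$ and $q_i=p(i|J,\theta+\Delta)$. There are weights $c_{ij}$, each lying between $q_ip_j$ and $q_jp_i$, such that for all scalars or vectors $(f_i)_{i\in\bar J}$,*
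$$
\sum_i(q_i-p_i)f_i=\sum_{i<j}c_{ij}\,(f_i-f_j)\,z_{ij}^\top\Delta. \tag{3}
$$
*Moreover, $\sum_{i<j}c_{ij}\le1$ and $e^{-2\|\Delta\|_2}\le c_{ij}/(p_ip_j)\le e^{2\|\Delta\|_2}$.*

*Proof.* The left side of (3) equals
$$
\sum_{i,j}q_ip_j(f_i-f_j)=\sum_{i<j}(q_ip_j-q_jp_i)(f_i-f_j).
$$
For $a,b>0$, the mean value theorem gives $a-b=c\log(a/b)$ with $c$ between $a$ and $b$. The normalizing constants cancel in $\log(q_ip_j/q_jp_i)=z_{ij}^\top\Delta$, which proves (3). The two bounds follow from $c_{ij}\le q_ip_j+q_jp_i$ and from $q_i/p_i=e^{z_i^\top\Delta}/\sum_jp_je^{z_j^\top\Delta}$. ∎

We use (3) twice: with $f_i=z_i$ for the likelihood gradient, and with $f_i=w_{i,k}$ for the reward.

## 5 Batch Learning for Stochastic Matching Bandits

We recall B-SMB (Algorithm 1 of Kim and Oh) in notation that also serves Section 6. Each assortment $J$ has a set $P(J)$ of *items*. Each item $a$ has a matrix $A_a\succeq0$ of trace at most one. In B-SMB the items are the agents:
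$$
P(J)=J,\qquad A_n=z_nz_n^\top.
$$
Epoch $\tau$ consists of one block of rounds $\mathcal T_{k,\tau}$ for each arm $k$, and $\mathcal T_{k,0}=\emptyset$. In this section, $\ell=\log(TKN)$.

**Estimation.** Let $Y_{k,t}$ be the choice of arm $k$ in round $t$. The estimate $\widehat\theta_{k,\tau}$ minimizes
$$
-\sum_{t\in\mathcal T_{k,\tau-1}}\log p(Y_{k,t}|S_{k,t},\theta)+\tfrac12\|\theta\|_2^2 \tag{4}
$$
over $\mathbb R^r$. Let $\widehat R_{k,\tau}$ be $R_k$ with $\widehat\theta_{k,\tau}$ in place of $\theta_k^*$.

**Confidence Bounds.** Given a radius $\beta$, set
$$
V_{k,\tau}=I+\sum_{t\in\mathcal T_{k,\tau-1}}\sum_{a\in P(S_{k,t})}A_a,
\qquad
b_{k,\tau}(J)=2\beta\max_{a\in P(J)}\sqrt{\operatorname{tr}(V_{k,\tau}^{-1}A_a)},
$$
with $b_{k,\tau}(\emptyset)=0$. The indices $R^{UCB}_\tau(S)$ and $R^{LCB}_\tau(S)$ are $\sum_k\bigl(\widehat R_{k,\tau}(S_k)\pm b_{k,\tau}(S_k)\bigr)$. Kim and Oh take $\beta=C_1\sqrt\ell/\kappa$ for a constant $C_1$.

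**Elimination.** Arm $k$ keeps a set $\mathcal N_{k,\tau}$ of active items, and $\mathcal N_{k,0}$ contains all items. Let
$$
\mathcal M_\tau=\{S\in\mathcal M:\ P(S_k)\subseteq\mathcal N_{k,\tau}\text{ for all }k\}.
$$
Call $S\in\mathcal M_{\tau-1}$ *plausible* if $R^{UCB}_\tau(S)\ge\max_{\mathcal M_{\tau-1}}R^{LCB}_\tau$. The representative $S^{(a,k)}$ of $a\in\mathcal N_{k,\tau-1}$ maximizes $R^{UCB}_\tau$ over the $S\in\mathcal M_{\tau-1}$ with $a\in P(S_k)$. The item stays in $\mathcal N_{k,\tau}$ exactly when its representative is plausible.

**Assignment.** The block of arm $k$ begins with a warm-up. It offers the agents to arm $k$ cyclically, $L'$ at a time, so that each appears $m$ times. This takes $T'$ rounds, where
$$
m=\frac{C_3(r+\ell)^2}{\kappa^2\lambda_{\min}\ell},\qquad T'=\frac{Nm}{L'}.
$$
The block then offers each $S^{(a,k)}$ for $\lceil rT_\tau\pi(a)\rceil$ rounds. Here the design $\pi$ is a distribution on $\mathcal N_{k,\tau}$ that minimizes
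$$
\max_{a\in\mathcal N_{k,\tau}}\operatorname{tr}(W_\pi^{-1}A_a),
\qquad W_\pi=\alpha I+\sum_a\pi(a)A_a,\qquad\alpha=\frac1{rT_\tau}. \tag{5}
$$

**Scheduling.** For a budget of $M$ batches, let $\eta=(T/rK)^{1/(2(1-2^{-M}))}$, $T_0=1$ and $T_\tau=\eta\sqrt{T_{\tau-1}}$.

**Conventions.** The pseudocode leaves three points open, and we settle them as the original analysis requires.

1. The design has at most $2r^2$ atoms. Such a minimizer exists by Carathéodory's theorem, since (5) depends on $\pi$ only through $W_\pi$.
2. If $\mathcal N_{k,\tau}$ is empty, the design is undefined. The block then spends $\lceil rT_\tau\rceil$ rounds on the maximizer of $R^{LCB}_\tau$ over $\mathcal M_{\tau-1}$, which is plausible.
3. We treat $m$ and $T'$ as integers. If they are rounded up, (6) below holds with the rounded $T'$.

Ties, and the offers to other arms during a warm-up, follow a fixed rule.

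**Proposition 5.1 (Number of Batch Updates).** *The horizon is reached within $M$ epochs.*

The proof is in Appendix A.1. The next statement contains Theorem 5.2 of Kim and Oh and is proved in Appendices A.2–A.4.

**Theorem 5.2.** *Let $C_3\ge4C_0^2$ and $\beta\ge8C_0\sqrt{\ell/\kappa}$. For every $M\ge1$, B-SMB satisfies*
$$
\mathcal R(T)\le MK^2\bigl(8\beta r\eta+5r^2+T'\bigr). \tag{6}
$$
*In particular, let $\beta=C_1\sqrt\ell/\kappa$ with $C_1\ge8C_0$, let $M=\mathcal O(\log T)$, and let $T\ge r^3KN^2/(L'\kappa\lambda_{\min})^2$. Then*
$$
\mathcal R(T)=\widetilde{\mathcal O}\left(\frac1\kappa K^{3/2}\sqrt{rT}\Bigl(\frac T{rK}\Bigr)^{\frac1{2(2^M-1)}}\right).
$$

The condition on $T$ is the one imposed in the last line of the original proof. The final factor is at most $e$ once $2^M\ge\log(T/rK)$, which gives the following.

**Corollary 5.3.** *Under the same conditions, $\Theta(\log\log(T/rK))$ batches suffice for $\mathcal R(T)=\widetilde{\mathcal O}(\kappa^{-1}K^{3/2}\sqrt{rT})$.*

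**Remark 5.4 (Dependence on $\kappa$).** With the smallest radius allowed in Theorem 5.2, the leading term of (6) scales as $\kappa^{-1/2}$ rather than $\kappa^{-1}$.

## 6 Without Prior Knowledge of $\kappa$

The second algorithm of Kim and Oh, B-SMB$^+$, estimates the local curvature of the likelihood. Under Assumption 3.1 this is unnecessary.

**Uniform Curvature.** For $\|\theta\|_2\le1$ all utilities lie in $[-1,1]$, so
$$
\frac{e^{-2}}{|J|+1}\le p(i|J,\theta)\le\frac{e^2}{|J|+1},
\qquad
e^{-4}\Sigma_0(J)\preceq\Sigma_\theta(J)\preceq e^4\Sigma_0(J). \tag{7}
$$
The second statement follows from the first by (1). Thus the known matrix $\Sigma_0(J)$ describes the curvature up to an absolute constant.

**A Simplified Algorithm.** Run the algorithm of Section 5 with these changes:

- The items are the nonempty assortments, with $P(J)=\{J\}$, $P(\emptyset)=\emptyset$ and $A_J=\Sigma_0(J)$.
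- As in B-SMB$^+$, the loss (4) is minimized over the unit ball and there is no warm-up.
- The radius is $\beta=e^4C_0\sqrt{2r+\log(KT)}$.

This algorithm does not use $\kappa$. In each epoch it optimizes once per arm and active assortment, and once for the lower index, as B-SMB$^+$ also does. Proposition 5.1 applies unchanged. The following bound is proved in Appendix A.5.

**Theorem 6.1.** *For every $T\ge3$ and $M=\mathcal O(\log T)$, the simplified algorithm uses at most $M$ epochs and satisfies*
$$
\mathcal R(T)=\widetilde{\mathcal O}\left(rK^{3/2}\sqrt T\Bigl(\frac T{rK}\Bigr)^{\frac1{2(2^M-1)}}\right). \tag{8}
$$

This is the guarantee in Theorem 6.3 of Kim and Oh. Their proof assumes $T\ge\max\{r^3K\kappa^{-6}\log^4(KTL),\,e^{r/\kappa^3}\}$.

**The Original Algorithm.** As printed, B-SMB$^+$ explores all assortments of surviving agents, including assortments that failed its own elimination test. Appendix A.7 gives an instance on which it violates (8). The remedy is to keep only the assortments that pass. Appendix A.6 states this correction, along with two minor ones, and proves the following.

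**Theorem 6.2.** *For $K\ge2$, $M=\mathcal O(\log T)$ and $T\ge r^3K/\kappa^4$, the corrected B-SMB$^+$ satisfies (8).*

The case $K=1$ is excluded only because the regularizer of B-SMB$^+$ is proportional to $\log K$.

## 7 Conclusion

One identity over pairs of alternatives controls both the MNL likelihood and the MNL reward. With it, the two regret bounds for batched stochastic matching follow from one estimation lemma and one elimination lemma.

**Limitations.** Our constants are not optimized, and they would grow exponentially with the norm bound in Assumption 3.1. We do not address the $\sqrt K$ gap to the lower bound noted by Kim and Oh.

## A Appendix

### A.1 Proof of Proposition 5.1

The recursion gives $T_\tau=\eta^{2(1-2^{-\tau})}$, so $T_M=T/rK$. Every block of epoch $\tau$ has at least $rT_\tau$ rounds. Hence epoch $M$ alone would last at least $T$ rounds. ∎

In the analysis we let the algorithm continue past round $T$, so that all estimates are defined.

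### A.2 Estimation from a Fixed Design

All offers of an epoch are determined before it starts. The next lemma therefore applies to each block, conditionally on the earlier epochs.

**Lemma A.1.** *Let $(J_t)$ be finitely many fixed assortments, let $\|\theta^*\|_2\le1$, and let $Y_t\sim p(\cdot|J_t,\theta^*)$ be independent. For any $\ell\ge1$, put*
$$
F(\theta)=-\sum_t\log p(Y_t|J_t,\theta)+\tfrac12\|\theta\|_2^2,\qquad
H=I+\sum_t\Sigma_{\theta^*}(J_t),\qquad\rho=\sqrt{2r+\ell}.
$$

*(a) With probability at least $1-e^{-\ell}$, the minimizer $\widehat\theta$ of $F$ over the unit ball satisfies $\|\widehat\theta-\theta^*\|_H\le C_0\rho$.*

*(b) Suppose $H\succeq(C_0^2\rho^4/\ell)I$. With probability at least $1-3Ne^{-\ell}$, the minimizer $\widehat\theta$ of $F$ over $\mathbb R^r$ satisfies*
$$
|z_n^\top(\widehat\theta-\theta^*)|\le8C_0\sqrt\ell\,\|z_n\|_{H^{-1}}\qquad\text{for all }n\in[N].
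$$

*Proof.* The function $F$ is convex, with gradient
$$
\nabla F(\theta)=\theta+\sum_t\Bigl(\sum_ip(i|J_t,\theta)z_i-z_{Y_t}\Bigr).
$$
Let $g=\nabla F(\theta^*)$. Given $\Delta$, apply Lemma 4.1 with $f_i=z_i$ in each round, and set $G=I+\sum_t\sum_{i<j}c^{(t)}_{ij}z_{ij}z_{ij}^\top$. Comparing the weights with those in (1) gives
$$
\nabla F(\theta^*+\Delta)=g+G\Delta,\qquad e^{-2\|\Delta\|_2}H\preceq G\preceq e^{2\|\Delta\|_2}H. \tag{9}
$$

*Step 1 (concentration).* For $s\ge1$, define the norm $\|u\|_{(s)}=\max\{\|u\|_H,\,2\sqrt s\,\|u\|_2\}$. If $\|u\|_{(s)}=\sqrt s$, then $\|u\|_2\le\frac12$. So $u^\top(g-\theta^*)$ is a sum of independent centered terms in $[-1,1]$, with total variance at most $\|u\|_H^2\le s$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\mathbb Ee^{u^\top g}\le e^{s+1/2}\le e^{2s}$. By Markov's inequality and scaling, every fixed $u$ satisfies
$$
\mathbb P\bigl(u^\top g>3\sqrt s\,\|u\|_{(s)}\bigr)\le e^{-s}. \tag{10}
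$$

Take $s=\rho^2$. By comparison of volumes, the unit sphere of this norm has a $\frac12$-net of at most $5^r\le e^{2r}$ points. The maximum of a linear form on the sphere is at most twice its maximum on the net. Hence, with probability at least $1-e^{-\ell}$,
$$
|u^\top g|\le6\rho\max\{\|u\|_H,\,2\rho\|u\|_2\}\qquad\text{for all }u.
$$
We work on this event.

*Step 2 (proof of (a)).* Suppose $\|\Delta\|_2\le2$ and $\Delta^\top\nabla F(\theta^*+\Delta)\le0$. By (9),
$$
e^{-4}\|\Delta\|_H^2\le\Delta^\top G\Delta\le-\Delta^\top g\le6\rho\max\{\|\Delta\|_H,\,4\rho\}.
$$
Therefore $\|\Delta\|_H\le C_0\rho$. For the minimizer over the unit ball, $\Delta=\widehat\theta-\theta^*$ meets both conditions, the second by first-order optimality.

*Step 3 (proof of (b)).* By convexity, the gradient condition of Step 2 holds for every $\Delta$ on the segment from $0$ to $\widehat\theta-\theta^*$. Step 2 and the hypothesis on $H$ show that each such $\Delta$ with $\|\Delta\|_2\le2$ satisfies
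$$
\|\Delta\|_H\le C_0\rho,\qquad\|\Delta\|_2\le\sqrt\ell/\rho\le1.
$$
So the segment never reaches norm $2$, and these bounds hold at its endpoint $\Delta=\widehat\theta-\theta^*$.

At this endpoint $g+G\Delta=0$, and so
$$
z_n^\top\Delta=-z_n^\top H^{-1}g+z_n^\top H^{-1}(H-G)\Delta.
$$
For the first term, apply (10) with $s=\ell$ and $u=\pm H^{-1}z_n$. Since $H\succeq4\ell I$, we have $\|u\|_{(\ell)}=\|z_n\|_{H^{-1}}$. Outside an event of probability $2Ne^{-\ell}$, this term has absolute value at most $3\sqrt\ell\,\|z_n\|_{H^{-1}}$ for all $n$.

For the second term, (9) gives
$$
\|H^{-1/2}(H-G)H^{-1/2}\|_{\mathrm{op}}\le e^{2\|\Delta\|_2}-1\le7\|\Delta\|_2.
$$
Its absolute value is therefore at most $7\|\Delta\|_2\|\Delta\|_H\|z_n\|_{H^{-1}}\le7C_0\sqrt\ell\,\|z_n\|_{H^{-1}}$. Adding the two bounds proves (b). ∎

### A.3 Regret of Batched Elimination

Let $E$ be the event that $|\widehat R_{k,\tau}(J)-R_k(J)|\le b_{k,\tau}(J)$ for all arms $k$, epochs $\tau\le M$ and assortments $J$.

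**Lemma A.2.** *For either choice of items, $\mathbb P(E)\ge1-3M/T$ implies (6), with $T'=0$ if there is no warm-up.*

*Proof. Step 1 (widths).* We recall the Kiefer–Wolfowitz argument, which works for any $\alpha>0$. Let $\pi$ maximize $\log\det W_\pi$. The derivative toward the point mass at $a$ is nonpositive, so
$$
\operatorname{tr}(W_\pi^{-1}A_a)\le\operatorname{tr}\bigl(W_\pi^{-1}(W_\pi-\alpha I)\bigr)\le r.
$$
Thus the minimum in (5) is at most $r$. The design $\pi$ actually played satisfies $V_{k,\tau+1}\succeq rT_\tau W_\pi$, and so
$$
\operatorname{tr}(V_{k,\tau+1}^{-1}A_a)\le1/T_\tau\qquad\text{for }a\in\mathcal N_{k,\tau}.
$$
This also holds for $\tau=0$, because $\operatorname{tr}A_a\le1$. Hence every $S\in\mathcal M_{\tau-1}$ has total bonus
$$
\sum_kb_{k,\tau}(S_k)\le\varepsilon_\tau:=2K\beta/\sqrt{T_{\tau-1}}.
$$

*Step 2 (plausible assignments).* Assume $E$ and $S^*\in\mathcal M_{\tau-1}$. Then $R^{UCB}_\tau(S^*)\ge R(S^*)\ge\max_{\mathcal M_{\tau-1}}R^{LCB}_\tau$. The representative of any item of $S^*$ has upper index at least $R^{UCB}_\tau(S^*)$, so that item survives. By induction, $S^*$ is never eliminated. Every plausible $S$ then satisfies
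$$
R(S^*)-2\varepsilon_\tau\le R^{LCB}_\tau(S^*)\le R^{UCB}_\tau(S)\le R(S)+2\varepsilon_\tau.
$$

*Step 3 (summation).* After its warm-up, a block offers plausible assignments for at most $rT_\tau+2r^2$ rounds. On $E$, each of these rounds costs at most $\min\{4\varepsilon_\tau,K\}$. Since $T_\tau/\sqrt{T_{\tau-1}}=\eta$, the block costs at most $K(8\beta r\eta+2r^2+T')$. There are at most $MK$ blocks, and the complement of $E$ adds at most $KT\cdot3M/T=3MK$. ∎

### A.4 Proof of Theorem 5.2

Fix $k$ and $\tau$, and write $\Delta=\widehat\theta_{k,\tau}-\theta_k^*$ and $V=V_{k,\tau}$. Let $H$ be the matrix of Lemma A.1 for the block $\mathcal T_{k,\tau-1}$. For $\tau\ge2$, (2) and the warm-up give
$$
H\succeq\kappa V\succeq\kappa m\lambda_{\min}I\succeq(C_0^2\rho^4/\ell)I.
$$
By Lemma A.1(b), with probability at least $1-3/(KT)$,
$$
|z_n^\top\Delta|\le8C_0\sqrt{\ell/\kappa}\,\|z_n\|_{V^{-1}}\le\beta\|z_n\|_{V^{-1}}\qquad\text{for all }n.
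$$
For $\tau=1$ this always holds, since $\Delta=-\theta_k^*$ and $V=I$. Lemma 4.1 with $f_i=w_{i,k}$ now gives
$$
|\widehat R_{k,\tau}(J)-R_k(J)|\le\sum_{i<j}c_{ij}|z_{ij}^\top\Delta|\le2\max_{n\in J}|z_n^\top\Delta|\le b_{k,\tau}(J).
$$
A union bound over $k$ and $\tau$, followed by Lemma A.2, proves (6).

For the second statement, let $Q=rN/(L'\kappa\lambda_{\min})$. Taking the trace gives $\lambda_{\min}\le N/r$, and taking $\theta=0$ gives $\kappa\le1/L'$. Hence $Q\ge r^2$. The condition on $T$ reads $T/rK\ge Q^2$, so $\eta\ge Q$. Thus $r^2\le\eta$ and $T'\le4C_3\ell rQ/\kappa\le4C_3\ell r\eta/\kappa$. The right side of (6) is therefore $\widetilde{\mathcal O}(rK^2\eta/\kappa)$, and
$$
rK^2\eta=K^{3/2}\sqrt{rT}\,(T/rK)^{\frac1{2(2^M-1)}}. \tag{11}
$$
This completes the proof. ∎

### A.5 Proof of Theorem 6.1

Define $\Delta$, $V$ and $H$ as above, now with $\ell=\log(KT)$. Both $\widehat\theta_{k,\tau}$ and $\theta_k^*$ lie in the unit ball. By (7), $c_{ij}\le e^4/(|J|+1)^2$ and $V\preceq e^4H$. Lemma 4.1 and the Cauchy–Schwarz inequality give
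$$
|\widehat R_{k,\tau}(J)-R_k(J)|^2
\le\sum_{i<j}c_{ij}(z_{ij}^\top\Delta)^2
\le e^4\Delta^\top A_J\Delta
\le e^8\operatorname{tr}(V^{-1}A_J)\,\|\Delta\|_H^2.
$$
By Lemma A.1(a) and a union bound, $\mathbb P(E)\ge1-M/T$. Lemma A.2 then gives $\mathcal R(T)\le MK^2(8\beta r\eta+5r^2)$.

If $\eta\ge\sqrt r$, this is $\widetilde{\mathcal O}(r^{3/2}K^2\eta)$. Otherwise $T_M\le\sqrt r\,\eta$, and $\mathcal R(T)\le KT=rK^2T_M\le r^{3/2}K^2\eta$. In both cases (11) gives (8). ∎

### A.6 The Corrected B-SMB$^+$ and Proof of Theorem 6.2

This subsection and the next are not needed for Theorems 5.2 and 6.1.

**The algorithm.** Estimation and elimination are as in Section 6, but with the bonus, designs and initial length of Kim and Oh. Let $\lambda=C_2r\log K\ge1$ and $\widehat\theta_{k,0}=0$. For an assortment $J$, write $\tilde z_i^\theta=z_i-\sum_jp(j|J,\theta)z_j$. Set
$$
\widehat H=\lambda I+\sum_{t\in\mathcal T_{k,\tau-1}}\Sigma_{\widehat\theta_{k,\tau}}(S_{k,t}),
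\qquad
\zeta=C_4\left(\frac{\sqrt\lambda}2+\frac{2r}{\sqrt\lambda}\log\Bigl(4KT\Bigl(1+\frac{2(t_\tau-1)L}{r\lambda}\Bigr)\Bigr)\right),
$$
where $t_\tau$ is the first round of epoch $\tau$. With $\|\cdot\|=\|\cdot\|_{\widehat H^{-1}}$ and $\tilde z_n=\tilde z_n^{\widehat\theta_{k,\tau}}$, the bonus is
$$
b_{k,\tau}(J)=\tfrac{13}2\zeta^2\max_{n\in J}\|z_n\|^2+2\zeta^2\max_{n\in J}\|\tilde z_n\|^2+\zeta\sum_{n\in J}p(n|J,\widehat\theta_{k,\tau-1})\|\tilde z_n\|.
$$

Each block plays three designs of the form (5), with $\alpha=\lambda/(rT_\tau)$:

1. over the agents $n$ of active assortments, with matrices $z_nz_n^\top$;
2. over active assortments $J$, with matrices $\widetilde A_{J,\tau}=\sum_{n\in J}p(n|J,\widehat\theta_{k,\tau})\tilde z_n\tilde z_n^\top$;
3. over pairs $(n,J)$ with $J$ active and $n\in J$, with matrices $\tilde z_n\tilde z_n^\top$.

The last two designs offer the representative of $J$. The first offers the maximizer of $R^{UCB}_\tau$ over $\mathcal M_{\tau-1}$ subject to $n\in S_k$. All these offers are plausible. The set $\mathcal T_{k,\tau}$ records the rounds of the first two designs. The schedule starts from $T_1=C\log T\log^2(TKL)\ge1$, so there are at most $M+1$ epochs.

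**The corrections.** This differs from the printed algorithm in three places.

- Only assortments that pass the test remain active.
- The second design uses the trace criterion from Kim and Oh's analysis. Their pseudocode has the sum inside the norm.
- The radius has a sufficiently large absolute factor $C_4$. Their estimation lemma also produces a constant factor, $1+3\sqrt2$, which their bonus omits.

*Proof of Theorem 6.2.* Below, $\lesssim$ and $\asymp$ hide absolute constants that do not depend on $C_4$. For $\|\theta\|_2\le1$ and $p_i=p(i|J,\theta)$, we have $\tilde z_n^\theta=\sum_jp_jz_{nj}$, $z_{ij}=\tilde z_i^\theta-\tilde z_j^\theta$ and $p_0\tilde z_0^\theta=-\sum_{n\in J}p_n\tilde z_n^\theta$. The triangle inequality gives
$$
\tfrac12\sum_{n\in J}p_n\|\tilde z_n^\theta\|\le\sum_{i<j}p_ip_j\|z_{ij}\|\le2\sum_{n\in J}p_n\|\tilde z_n^\theta\|.
$$
By (7), for all $\theta,\theta'$ in the unit ball,
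$$
\sum_{n\in J}p(n|J,\theta')\|\tilde z_n^\theta\|\asymp D(J):=\frac1{(|J|+1)^2}\sum_{i<j}\|z_{ij}\|. \tag{12}
$$

*Validity.* By Lemma A.1(a) and (7), with probability at least $1-1/(KT)$,
$$
\|\Delta\|_{\widehat H}^2\lesssim\lambda+r+\log(KT)\lesssim(\zeta/C_4)^2.
$$
Lemma 4.1 and (7) bound the reward error by a constant times $D(J)\|\Delta\|_{\widehat H}$. By (12), the last term of the bonus covers this error when $C_4$ is large enough.

*Widths.* Let $\tau\ge3$, and let $J$ be active after epoch $\tau-1$. Step 1 of Lemma A.2, applied to the first design together with (2), gives $\|z_n\|^2\le1/(\kappa T_{\tau-1})$ for $n\in J$. Also $\|\tilde z_n\|\le2\max_{j\in J}\|z_j\|$.

For every assortment $J'$, (7) gives
$$
e^8\,\Sigma_{\widehat\theta_{k,\tau}}(J')\succeq\Sigma_{\widehat\theta_{k,\tau-1}}(J')\succeq\widetilde A_{J',\tau-1}.
$$
Use (12) with $\theta=\theta'=\widehat\theta_{k,\tau-1}$, then Cauchy–Schwarz, then the same Step 1 for the second design. This yields
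$$
D(J)^2\lesssim\operatorname{tr}(\widehat H^{-1}\widetilde A_{J,\tau-1})\lesssim1/T_{\tau-1}.
$$
Since $\zeta=\widetilde{\mathcal O}(\sqrt r)$ and $T_{\tau-1}\ge\eta\ge r/\kappa^2$, the whole bonus is $\widetilde{\mathcal O}(\sqrt{r/T_{\tau-1}})$.

*Summation.* Each block has at most $3(rT_\tau+2r^2)$ rounds. Steps 2 and 3 of Lemma A.2 bound the expected regret of the epochs $\tau\ge3$ by $\widetilde{\mathcal O}(r^{3/2}K^2\eta)$. The first two epochs last $\widetilde{\mathcal O}(rK\eta)$ rounds, each costing at most $K$. Now (11) gives (8). ∎

### A.7 Why B-SMB$^+$ Needs a Correction

Take $N=K=L=2$, $r=1$, $z_1=z_2=1$ and $\theta_1^*=\theta_2^*=0$. Let $w_{n,1}=1$ and $w_{n,2}=0$ for both agents. Giving both agents to arm 1 earns $2/3$, and giving it one agent earns $1/2$.

In the printed algorithm, the third design ranges over all pairs $(n,J)$ in which $J$ consists of active agents. Here $\tilde z_n^\theta=1/(1+|J|e^\theta)$, which is largest for singletons whatever the estimate. In dimension one, an optimal design puts all its mass on the longest vectors. So if arm 1 has an active agent in epoch $\tau$, it is offered a singleton for at least $T_\tau$ rounds.

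Let $M=3$, so that (8) reads $\widetilde{\mathcal O}(T^{4/7})$. Up to logarithmic factors, $T_3$ is of order $T^{6/7}$, and epoch 3 ends after $o(T)$ rounds. If arm 1 has an active agent in that epoch, the regret is at least $T_3/6$. If it has none, every later round loses $2/3$. In both cases the regret is $\Omega(T^{6/7})$.
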